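\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\cms}{\textnormal{\textsc{cms}}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\vc}{\operatorname{vc}}

\title{A Classification of Hereditary Local Restrictions for\\ the Conditional Minisum Approval Voting Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conditional approval voting, every voter declares her own graph of dependencies between issues. A local restriction is a class of graphs from which each voter must choose. We classify all hereditary local restrictions by the complexity of the Conditional Minisum Approval Voting Rule, for two or more voters whose ballots are explicit lists. For every fixed number $n\ge3$ of voters, the rule is computable in polynomial time if there is a bound on how many closed in-neighborhoods of an allowed graph can simultaneously have two private issues each. Otherwise it is NP-hard, even for binary issues. We also prove dichotomies for two voters, for arbitrarily many voters, and for fixed-parameter tractability in the number of voters over bounded domains. The four boundaries are all different. For fixed $n$, the tractable cases extend the known condition of bounded vertex cover number to dense graphs of unbounded in-degree, and under the SETH the worst-case exponent of our algorithm is asymptotically optimal.
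\end{abstract}

\section{Introduction}

The members of a council may agree on which issues are to be decided and still disagree on how these are related. Greta thinks that everything follows from the site of the new school. Hugo sees the projects in pairs: a library and its bus line, a market and its car park. Ines has her own order of priorities, and describes a few scenarios in which her view on a project depends on all the decisions that she ranks above it. The Conditional Approval Framework of Barrot and Lang~\cite{BL} accommodates all three, by letting each voter submit a dependency graph along with her approvals. An organizer who has to compute the result must then decide which graphs to accept, and must announce this before any ballot is cast.

The basic rule of the framework is the \emph{Conditional Minisum Approval Voting Rule} (\cms), which minimizes total dissatisfaction. Barrot and Lang~\cite{BL} showed that it is NP-hard. Markakis and Papasotiropoulos~\cite{MP} proved that, for in-degree at most one and assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, the tractable restrictions on the \emph{union} of the voters' graphs are those of bounded treewidth. They also treated larger constant in-degrees, approximation and control, and Brill et al.~\cite{BMPP} studied proportional rules. The work closest to ours is by Amanatidis, Lampis, Markakis and Papasotiropoulos~\cite{ALMP}. They pointed out that a condition on the union cannot be enforced ballot by ballot, and proposed \emph{local restrictions}, which apply to each voter's graph separately. They found one that works for a constant number of voters: in-degree at most one together with bounded vertex cover number. As evidence of tightness, they showed that two voters with disjoint paths, or four voters with matchings, can produce a union of large treewidth.

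That evidence concerns one algorithm. It leaves open whether these cases are hard, and it does not address a voter like Ines, whose graph alone has large treewidth. We therefore ask: \emph{exactly which local restrictions make \cms\ tractable, and for how many voters?}

\subsection{Our Contribution}

We answer this question, for two or more voters, for every \emph{hereditary} restriction, meaning that an allowed graph remains allowed when an issue is withdrawn. We use the ballot format of~\cite{ALMP}: a voter lists the combinations that she approves and is dissatisfied with all others.

Call an issue together with its in-neighbors a \emph{scope}. Our main parameter, $\pi_2$, is the largest size of a family of scopes in which each member has two issues that lie in no other member. A companion parameter $\pi_3$ uses connected triples in place of pairs. Theorem~\ref{thm:main} shows that there are exactly five kinds of hereditary restrictions. In the following table, stated for binary issues and $n$ voters, a restriction belongs to the first row whose condition it meets.

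\begin{center}\small
\begin{tabular}{p{5.3cm}p{5.2cm}p{2.9cm}}
\toprule
Condition & Complexity of \cms & Example\\
\midrule
Every non-singleton scope misses $O(1)$ issues & Polynomial, with $n$ in the input & Complete digraphs\\[2pt]
$\pi_2=O(1)$, and every scope contains or misses $O(1)$ issues & NP-hard, but FPT in $n$ & One out-star\\[2pt]
$\pi_2=O(1)$ & W[1]-hard in $n$, but polynomial for each fixed $n$ & Linear orders\\[2pt]
$\pi_3=O(1)$ & NP-hard for $n=3$, but polynomial for $n=2$ & Matchings\\[2pt]
None of the above & NP-hard for $n=2$ & Disjoint paths\\
\bottomrule
\end{tabular}
\end{center}

For bounded in-degree and fixed $n\ge3$, this shows that the vertex cover condition of~\cite{ALMP} is the true boundary, unless $\mathrm P=\mathrm{NP}$. For two voters, or for unbounded in-degree, strictly more is tractable. For instance, each of a fixed number of voters may choose her own order of the issues and condition each issue on any initial segment that precedes it.

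Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:easy} the algorithms. Our main algorithm takes time $|P|^{\tau n+O(1)}$ on a profile $P$ in which every voter has $\pi_2\le\tau$. Under the Strong Exponential Time Hypothesis (SETH), the coefficient $\tau$ of $n$ cannot be lowered, even for the out-star ballots recommended in~\cite{ALMP}. For fixed $n\ge2$, the boundary also governs other rules: on the tractable side the whole Pareto frontier of satisfaction vectors can be computed, and on the other side finding any Pareto-efficient outcome is NP-hard with three alternatives per issue. Finally, for fixed $n\ge3$, the tractable side consists of exactly those hereditary restrictions that guarantee polynomially many local optima, once ties are broken.

Several of our tools have precedents. Assigning a fixed set of variables so that only unary constraints remain is the usual way to exploit a vertex cover; see~\cite{Kaz} for its role in local search and~\cite{Unions} for unions of graphs. Enumerating unions of few scopes underlies the $\beta$-cover number of Carbonnel, Romero and \v{Z}ivn\'y~\cite{CRZ} and the union-bounded hypergraphs of Boros~\cite{Boros}. Our algorithm combines the two ideas, with an assigned set that depends on the solution. It is not a special case of the general Max-CSP algorithm for bounded point-width in~\cite{CRZ} (Observation~\ref{obs:pw}). Our bound on local optima is analogous to the bounds on maximal independent sets in graphs without large induced matchings~\cite{Farber,BY}, and the condition $\pi_2\le1$ is a one-sided version of the one defining quasi-chain graphs~\cite{Quasi}. Dividing a sparse hard instance among a few voters is a known technique for other voting rules~\cite{Bach}.

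\section{Preliminaries}

There is a set $I$ of $m$ issues and a set $[n]$ of voters. Each issue $v$ has an explicitly listed domain $D_v$ of at most $d$ alternatives. An \emph{outcome} $r$ selects one alternative $r_v$ for each issue. For parameterized complexity, treewidth, the Exponential Time Hypothesis (ETH) and the SETH, see~\cite{Book}.

\subsection{Voting Format}

Voter $i$ submits a loopless digraph $G_i$ on $I$, her \emph{dependency graph}. We write $\Delta$ for the largest in-degree. For each issue $v$, she also submits a list of statements $\{\texttt{Pre}:A\}$, where the \emph{premise} $\texttt{Pre}$ assigns alternatives to the in-neighbors of $v$ and $A\subseteq D_v$. She is satisfied on $v$ if the outcome extends a listed premise and $r_v$ lies in the corresponding set $A$. As in~\cite{ALMP}, premises may be omitted. In particular a list may be empty, and our reductions use this freedom. The graphs and the lists form the \emph{profile} $P$, of size $|P|$.

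The \emph{scope} of $v$ in a digraph $G$ is the set $N^-[v]$ consisting of $v$ and its in-neighbors. Let $H(G)$ be the family of scopes of $G$, and let $H(P)=\bigcup_iH(G_i)$. An \emph{entry} of voter $i$ for issue $v$ is an assignment to the scope of $v$ in $G_i$ that consists of a listed premise and one alternative approved under it. Entries of different voters, or for different issues, count as different. There are fewer than $|P|$ entries. An outcome \emph{matches} an entry if it extends it.

\subsection{Voting Rule}

The \emph{satisfaction} $u_i(r)$ of voter $i$ is the number of her entries that $r$ matches. Since at most one entry per issue is matched, her dissatisfaction is $m-u_i(r)$. We write $u=\sum_iu_i$.

\begin{center}
\begin{tabular}{lp{0.7\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{conditional minisum approval voting rule} (\cms)}\\
\midrule
\textbf{Given:} & A profile $P$.\\
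\textbf{Output:} & An outcome $r$ that maximizes $u(r)$.\\
\bottomrule
\end{tabular}
\end{center}

Hardness of \cms\ refers to deciding whether the optimum reaches a given threshold. An outcome is \emph{Pareto-efficient} if no other outcome raises some $u_i$ without lowering another.

\subsection{Local Restrictions}

\begin{definition}
A \emph{local restriction} is a class $\GG$ of digraphs that is closed under isomorphism. It is \emph{hereditary} if it is closed under vertex deletion. We write $\cms(\GG)$ for \cms\ under the promise that every $G_i$ lies in $\GG$, and $\cms_n(\GG)$ if moreover there are exactly $n$ voters.
\end{definition}

\begin{definition}
Let $H$ be a family of sets and let $t\in\{2,3\}$. A \emph{$t$-packing} of size $k$ consists of disjoint $t$-element \emph{blocks} $W_1,\dots,W_k$, with union $W$, such that for each $j$ one of the following holds:
\begin{itemize}
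\item some $e\in H$ has $e\cap W=W_j$ (a \emph{solid} block);
\item $t=3$, and for some $e,f\in H$ the sets $e\cap W$ and $f\cap W$ are two different pairs in $W_j$ (a \emph{path} block).
\end{itemize}
These sets $e,f$ are the \emph{witnesses} of the block. We write $\pi_t(H)$ for the largest size of a $t$-packing, and $\pi_t(G)$ for $\pi_t(H(G))$.
\end{definition}

An element is \emph{private} to a member of a family if it lies in that member and in no other. Thus $\pi_2(H)$ is the largest size of a subfamily in which every member has at least two private elements. It follows that
\begin{equation}\label{eq:sub}
\pi_2(H(P))\le\sum_{i\in[n]}\pi_2(G_i).
\end{equation}
For a digraph $G$ on $m$ vertices, let $\miss(G)$ be the maximum of $m-|e|$ over its scopes with $|e|\ge2$, or $0$ if there are none. Let $\bal(G)$ be the maximum of $\min\{|e|,m-|e|\}$ over all its scopes. We can now state the classification.

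\begin{theorem}\label{thm:main}
Let $\GG$ be a hereditary local restriction.
\begin{enumerate}
\item[(a)] If $\miss$ is bounded on $\GG$, then $\cms(\GG)$ is solvable in polynomial time. Otherwise it is NP-hard.
\item[(b)] If $\pi_2$ and $\bal$ are bounded on $\GG$, then $\cms(\GG)$ is solvable in time $d^{O(n)}|P|^{O(1)}$. Otherwise it is W[1]-hard parameterized by $n$.
\item[(c)] Fix $n\ge3$. If $\pi_2$ is bounded on $\GG$, then $\cms_n(\GG)$ is solvable in polynomial time. Otherwise it is NP-hard.
\item[(d)] If $\pi_3$ is bounded on $\GG$, then $\cms_2(\GG)$ is solvable in polynomial time. Otherwise it is NP-hard.
\end{enumerate}
The algorithms work for arbitrary domains, and the hardness statements hold for binary issues.
\end{theorem}

The hardness statements are Theorems~\ref{thm:few} and~\ref{thm:many}, and the algorithms are Theorems~\ref{thm:alg}, \ref{thm:fpt} and~\ref{thm:two}.

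Each of the four conditions implies the next. Indeed, $\bal\le\max\{1,\miss\}$. A witness in a $2$-packing of size $k$ misses at least $2(k-1)$ issues, so $\pi_2\le\miss/2+1$. Keeping from each block of a $3$-packing a pair that lies in one witness gives $\pi_3\le\pi_2$. The examples in the table of the introduction, with isolated vertices allowed beside the out-star, show that no implication can be reversed.

\section{Intractability Results}\label{sec:hard}

A reduction for an arbitrary class faces two obstacles. It must produce members of the class efficiently, and it must cope with whatever unwanted arcs these members have. We deal with each in turn.

For two $\ell$-tuples $z,z'$ of vertices of a digraph, the \emph{type} of $(z,z')$ records all equalities and arcs among their $2\ell$ coordinates. Given a set $\Phi$ of types, a \emph{$\Phi$-sequence} is a sequence $z_1,\dots,z_k$ of $\ell$-tuples such that $(z_i,z_j)$ has a type in $\Phi$ whenever $i<j$.

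\begin{observation}\label{obs:ramsey}
Fix $\ell$, $\Phi$ and a hereditary class $\GG$ whose members contain arbitrarily long $\Phi$-sequences. Given $k\ge2$, we can construct in time $k^{O(1)}$ a member of $\GG$ on at most $\ell k$ vertices, together with a $\Phi$-sequence of length $k$ in it.
\end{observation}

\begin{proof}
There are finitely many types. By Ramsey's theorem, members of $\GG$ contain arbitrarily long $\Phi$-sequences in which all pairs have the same type. One type $\theta\in\Phi$ does so for infinitely many lengths, and hence for all lengths. The digraph induced by the coordinates of such a sequence lies in $\GG$ and can be written down from $\theta$ and $k$. The type $\theta$ does not depend on $k$, so it can be built into the algorithm.
\end{proof}

For example, describe a block of a $t$-packing by its $t$ vertices, followed by the one or two vertices whose scopes witness it, repeating a vertex to reach length five. Being a packing is then a condition on pairs of tuples. So if $\pi_t$ is unbounded on a hereditary class, we can construct in time $k^{O(1)}$ a member on at most $5k$ vertices with a $t$-packing of size $k$.

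Next, let $X$ be a set of variables over a domain $\Sigma$ that contains $0$. A \emph{constraint} consists of a subset of $X$ and a list of allowed assignments to it. A digraph $G$ \emph{hosts} a list $\mathcal C$ of constraints if there are an injection $\varphi:X\to V(G)$ and distinct vertices $h_C$, for $C\in\mathcal C$, such that $\varphi^{-1}(N^-[h_C])$ is exactly the variable set of $C$.

\begin{observation}\label{obs:host}
Suppose that $G$ hosts each of $\mathcal C_1,\dots,\mathcal C_n$, by given maps. In polynomial time we can build a profile on issues $I\supseteq X$, with domains $\Sigma$ and all dependency graphs isomorphic to $G$, such that the following holds. For every outcome $r$, the value $u_i(r)$ is at most the number of constraints of $\mathcal C_i$ satisfied by $r|_X$, with equality if $r$ is $0$ outside $X$.
\end{observation}

\begin{proof}
Add dummy issues to $X$ until $|I|=|V(G)|$. Extend the injection for $\mathcal C_i$ to a bijection $I\to V(G)$, and let $G_i$ be the resulting copy of $G$ on $I$. For $C\in\mathcal C_i$, the scope in $G_i$ of the issue corresponding to $h_C$ consists of the variables of $C$ and some dummy issues. The entries of voter $i$ for this issue are the allowed assignments of $C$, extended by $0$ on these dummies. Grouping them by premise turns them into statements. She has no other entries.
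\end{proof}

Call a graph \emph{sparse} if it arises from a graph of maximum degree at most three by subdividing every edge twice.

\begin{observation}\label{obs:split}
Let $Q$ be a sparse graph on $X$ with one binary constraint on each edge, and let $G$ have a given $t$-packing of size $|X|$. If $t=2$, the constraints can be divided into three lists hosted by $G$. If $t=3$, they can be divided into two lists hosted by $G$, after some disjoint pairs of constraints on adjacent edges are \emph{merged}, that is, replaced by their conjunctions. Both constructions take polynomial time.
\end{observation}

\begin{proof}
Call an edge of $Q$ \emph{outer} if it meets an original vertex, and \emph{middle} otherwise. For $t=2$, put the outer edges at each original vertex into different parts among $1,2,3$. A middle edge is adjacent to two edges, so it can join a part containing neither. This gives three matchings.

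For $t=3$, put one outer edge at each original vertex into part~2 and the remaining outer edges into part~1. A middle edge joins part~1 if both adjacent edges are in part~2, and joins part~2 otherwise. A nontrivial component of part~1 is then a middle edge, or at most two outer edges at one vertex. A nontrivial component of part~2 has at most one outer and one middle edge. So all components are paths with at most two edges.

To host one part, map each of its components, including the isolated variables, into a block of its own. Map a single edge to two vertices of the block that lie in a common witness. If a two-edge path receives a path block, map its edges onto the two witnessed pairs. If it receives a solid block, merge its two constraints. A witness meets no other block, so in every case its preimage is the required variable set.
\end{proof}

We are ready for the main lower bound. To treat both cases together, put $t(2)=3$, and $t(n)=2$ for $n\ge3$.

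\begin{theorem}\label{thm:few}
Fix $n\ge2$. If $\pi_{t(n)}$ is unbounded on a hereditary local restriction $\GG$, then $\cms_n(\GG)$ is NP-hard for binary issues.
\end{theorem}

\begin{proof}
We reduce from \textsc{max cut} on graphs of maximum degree three, which is NP-hard~\cite{Yan}. Let $b$ be the least number of monochromatic edges in a $2$-coloring of the given graph. Subdividing every edge twice gives a sparse graph $Q$ with the same value of $b$. Indeed, a three-edge path needs one monochromatic edge if its ends have the same color, and none otherwise.

Put a disequality constraint over $\{0,1\}$ on each edge of $Q$. Observation~\ref{obs:ramsey} gives $G\in\GG$ with a $t(n)$-packing of size $|V(Q)|$. Apply Observations~\ref{obs:split} and~\ref{obs:host}, with empty lists for any voters beyond the third. If the lists contain $M$ constraints in total, the optimum of the profile is $M-b'$, where $b'$ is the least number of constraints that an assignment violates. It remains to show that $b'=b$.

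For one direction, every violated constraint contains a monochromatic edge, and different constraints share no edge. Hence $b'\le b$.

For the other direction, take an assignment that violates $b'$ constraints and, subject to this, has the fewest monochromatic edges. Suppose that both edges of a merged constraint are monochromatic, and flip their common vertex. That constraint becomes satisfied. At most one further edge changes its status, since degrees are at most three. So the number of violated constraints does not grow, while the number of monochromatic edges drops, a contradiction. Every violated constraint therefore contains exactly one monochromatic edge, and $b\le b'$.
\end{proof}

With larger domains, the construction applies to every Pareto-efficient rule. It also applies to classes that are not hereditary, by the enumeration argument used by Grohe~\cite{Grohe}.

\begin{theorem}\label{thm:robust}
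Fix $n\ge2$, and let $\pi_{t(n)}$ be unbounded on a local restriction $\GG$.
\begin{enumerate}
\item[(i)] If $\GG$ is hereditary, then finding a Pareto-efficient outcome for $n$ voters with graphs in $\GG$ is NP-hard for $d=3$.
\item[(ii)] If $\GG$ is recursively enumerable, then $\cms_n(\GG)$, with unrestricted domains, has no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Any system of $q$ binary constraints can be turned into an equisatisfiable one on a sparse graph with $O(q)$ vertices. First replace each variable by a path of copies joined by equalities, with one copy per occurrence. Then replace each edge by three edges that carry an equality, the old constraint and another equality. Given a graph with a large enough packing, apply Observations~\ref{obs:split} and~\ref{obs:host}. We always have $u_i\le|\mathcal C_i|$, and the system is satisfiable if and only if some outcome attains all these bounds. In that case, every Pareto-efficient outcome attains them.

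For (i), start from \textsc{3-coloring} and obtain the graph from Observation~\ref{obs:ramsey}. For (ii), start from $k$-\textsc{multicolored clique}, which is a system of $\binom k2$ binary constraints, and enumerate $\GG$ until a suitable graph appears. The time for this search depends only on $k$, so a polynomial-time algorithm for $\cms_n(\GG)$ would give an FPT algorithm for $k$-\textsc{multicolored clique}.
\end{proof}

When the electorate is allowed to grow, a single suitable scope per voter is enough for hardness.

\begin{theorem}\label{thm:many}
Let $\GG$ be a hereditary local restriction, and let all issues be binary. If $\miss$ is unbounded on $\GG$, then $\cms(\GG)$ is NP-hard. If $\pi_2$ or $\bal$ is unbounded on $\GG$, then $\cms(\GG)$ is W[1]-hard parameterized by $n$.
\end{theorem}

\begin{proof}
Suppose that $\miss$ is unbounded. Apply Observation~\ref{obs:ramsey} to tuples $(v,w,y_j)$, where $w\to v$ is one fixed arc and the $y_j$ are distinct vertices outside $N^-[v]$. With $|X|$ tuples, we obtain a graph that hosts any single binary constraint on $X$. Given an instance of \textsc{max cut}, use Observation~\ref{obs:host} with one voter and one disequality for each edge. The optimum is the size of a maximum cut.

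Suppose that $\bal$ is unbounded. Use tuples $(v,x_j,y_j)$, where $v$ is fixed, the $x_j$ are distinct vertices in $N^-[v]$, and the $y_j$ are distinct vertices outside it. With $|X|$ tuples, we obtain a graph that hosts any single constraint on $X$, of any arity. Given an instance of $k$-\textsc{multicolored clique}, encode the vertex chosen in each color class by logarithmically many binary variables. For each pair of classes, create one voter, whose constraint lists the codes of the edges between them. There are $\binom k2$ voters, and the optimum is $\binom k2$ if and only if the clique exists.

Finally, if $\pi_2$ is unbounded, Theorem~\ref{thm:few} yields a polynomial-time reduction from \textsc{clique} to instances with $n=3$. This is also a parameterized reduction.
\end{proof}

Theorem~\ref{thm:alg} below gives the exponent $\tau n+O(1)$ when each voter has $\pi_2\le\tau$. We now show that this is asymptotically optimal already for $\tau$ disjoint out-stars per voter. We group variables into blocks as in~\cite{PW,ALMP}. The additional difficulty is that a voter can make an issue depend on only one of her blocks.

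\begin{theorem}\label{thm:seth}
Assume the SETH, and fix an integer $\tau\ge1$ and $0<\epsilon<1$. For every sufficiently large $n$, \cms\ with $n$ voters cannot be solved in time $O(|P|^{(1-\epsilon)\tau n})$ over unrestricted domains, even if every dependency graph consists of at most $\tau$ disjoint out-stars and isolated vertices.
\end{theorem}

\begin{proof}
Suppose that such algorithms exist for infinitely many $n$. Fix $k$, and consider a $k$-CNF formula on $\nu$ variables. By the Sparsification Lemma~\cite{IPZ,IP}, in time $2^{\epsilon\nu/4}\nu^{O(1)}$ we can write it as a disjunction of at most $2^{\epsilon\nu/4}$ $k$-CNF formulas on the same variables, in each of which every variable occurs at most $c=c(k,\epsilon)$ times. Let $b=ck$, and fix one of the given values of $n$ with $n\ge2b/\epsilon$.

Consider one of these formulas. Greedily color its variables with $b$ colors so that variables sharing a clause get different colors. Cut the color classes into groups of size at most $g=\lceil\nu/(n-b)\rceil$. At most $\nu/g+b\le n$ groups are needed, so each can be given to a different voter. Divide each group into at most $\tau$ blocks of size at most $\lceil g/\tau\rceil$.

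Create an issue for each block, whose alternatives are its truth assignments, and an issue for each clause, whose alternatives are its literals. A clause has at most one variable from the group of a given voter. If it has one, she makes the clause depend on the block of that variable. Under each premise she approves all literals of the clause, except that she rejects the literal of her variable if the premise makes it false. On all other issues she approves everything unconditionally. Her graph has the required form.

An outcome causes no dissatisfaction exactly when the literal selected in every clause is true. So such an outcome exists if and only if the formula is satisfiable. Moreover, $|P|\le2^{\nu/(\tau(n-b))}\nu^{O(1)}$ and
\[
(1-\epsilon)\frac n{n-b}\le\frac{1-\epsilon}{1-\epsilon/2}\le1-\frac\epsilon2 .
\]
Summing over all formulas, we solve $k$-\textsc{sat} in time $2^{(1-\epsilon/4)\nu}\nu^{O(1)}$. This holds for every $k$, contradicting the SETH.
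\end{proof}

We close the section by explaining why the classification starts at two voters: for one voter, no dichotomy of this kind is to be expected.

\begin{observation}
Assuming the ETH, there is a hereditary class $\GG$ with $\Delta=2$ for which $\cms_1(\GG)$ is neither solvable in polynomial time nor NP-hard.
\end{observation}

\begin{proof}
Let $Q_h$ be the clique $K_h$ with every edge subdivided $\ell=2^{\lceil\sqrt h\rceil}$ times. The digraph $R_h$ has an issue without in-neighbors for each vertex of $Q_h$, and for each edge of $Q_h$ an issue that depends on its two ends. Let $\GG$ consist of all copies of induced subgraphs of the $R_h$.

Take an $m$-vertex induced subgraph of $R_h$, and join two issues if they share a scope. If $m<\ell$, the surviving part of $Q_h$ is a forest, and the resulting graph has treewidth at most two. Otherwise $h\le\log_2^2m$, and the same holds after the $h$ original vertices are deleted. Dynamic programming over a tree decomposition therefore solves $\cms_1(\GG)$ in time $|P|^{O(\log^2|P|)}$. Under the ETH, this rules out NP-hardness.

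On the other hand, $3$-colorability of an $h$-vertex graph is expressed by a list hosted by $R_h$: for each edge of the graph, put one disequality and otherwise equalities on the corresponding path of $Q_h$. The profile has size $2^{O(\sqrt h)}$, so a polynomial-time algorithm would also contradict the ETH.
\end{proof}

\section{Tractability Results}\label{sec:easy}

We now show that the obstructions of Section~\ref{sec:hard} are the only ones. The algorithms do not need the restriction to be hereditary. They all rest on the following covering property.

\begin{observation}\label{obs:cover}
Let $F$ be a family of subsets of $I$, and let $t\in\{2,3\}$. In polynomial time we can find $T\subseteq F$ with $|T|\le\pi_t(F)$ such that every member of $F$ has fewer than $t$ elements outside $\bigcup T$.
\end{observation}

\begin{proof}
Start from $T=\emptyset$. As long as possible, add a member of $F$ with at least $t$ elements outside $\bigcup T$, or remove a member of $T$ with fewer than $t$ private elements. Each step increases the integer $2|\bigcup T|-(2t-1)|T|$, which starts at $0$ and never exceeds $2m$. At the end, $T$ has the covering property and each of its members has $t$ private elements. These elements form a $t$-packing with $|T|$ solid blocks.
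\end{proof}

\subsection{Restricting the Number of Private Pairs}

The key step is to apply Observation~\ref{obs:cover} to the scopes on which an optimal outcome satisfies the voters. The set $\bigcup T$ may be very large, but the outcome on it can be read from a few entries of the input.

\begin{theorem}\label{thm:alg}
Given a profile $P$ and an integer $k\ge\pi_2(H(P))$, \cms\ can be solved in time $|P|^{k+O(1)}$. In particular, the time is $|P|^{\tau n+O(1)}$ if every voter has $\pi_2(G_i)\le\tau$, and $|P|^{c/2+O(1)}$ if every voter has $\miss(G_i)\le c$.
\end{theorem}

\begin{proof}
A \emph{guess} is a set of at most $k$ entries that agree on their common issues. There are at most $|P|^k$ guesses. A guess defines an assignment $p$ to the union $U$ of its scopes. We \emph{retain} the entries of the profile whose scopes have at most one issue outside $U$. Let $\hat u(r)\le u(r)$ be the number of retained entries that $r$ matches. On outcomes that extend $p$, the function $\hat u$ is a constant plus a sum of functions of single issues, so it can be maximized issue by issue. We do this for every guess, and return the resulting outcome with the largest value of $u$.

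To prove correctness, let $r$ be any outcome, and let $F$ be the family of scopes of the entries that $r$ matches. Observation~\ref{obs:cover} with $t=2$ gives $T\subseteq F$ with $|T|\le k$. Choose one matched entry for each scope in $T$. These entries form a guess with the property that
\begin{equation}\label{eq:exact}
\text{$r$ agrees with the guess, and every entry matched by $r$ is retained.}
\end{equation}
The outcome $r'$ computed for this guess satisfies $u(r')\ge\hat u(r')\ge\hat u(r)=u(r)$.

The first special case follows from~\eqref{eq:sub}. For the second, a witness in a $2$-packing of $H(P)$ of size $k$ is a non-singleton scope of some voter and misses at least $2(k-1)$ issues. Hence $\pi_2(H(P))\le c/2+1$, regardless of $n$.
\end{proof}

This proves the positive halves of Theorem~\ref{thm:main}(a) and~(c). For a concrete use, say that a voter \emph{follows an agenda} if there is an order of the issues in which the in-neighbors of each issue form an initial segment. For example, she may place the projects as intervals on her own timeline, and let each depend on those that end before it starts. Of two such scopes, the one with the shorter segment has at most one element outside the other. So $\pi_2\le1$, although the vertex cover number can be $m-1$. The same argument shows that $\pi_2(H(P))\le q$ if the voters use only $q$ different orders. An organizer who publishes $q$ agendas can thus compute the result in time $|P|^{q+O(1)}$, for any number of voters.

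If there are no scopes of intermediate size, the number of voters can be removed from the exponent of $|P|$.

\begin{theorem}\label{thm:fpt}
If every voter has $\pi_2(G_i)\le\tau$ and $\bal(G_i)\le c$, for fixed $\tau,c\ge1$, then \cms\ can be solved in time $d^{c\tau n}|P|^{O(1)}$.
\end{theorem}

\begin{proof}
Call a scope \emph{small} if it has at most $c$ issues. Every other scope misses at most $c$ issues. First, for each entry whose scope is not small, evaluate the at most $d^c$ outcomes that match it. This finds an optimum unless all optimal outcomes match only entries with small scopes.

For that case, apply Observation~\ref{obs:cover} with $t=2$ to the family of all small scopes. By~\eqref{eq:sub}, the set $U=\bigcup T$ has at most $c\tau n$ issues. For each assignment to $U$, maximize the number of matched entries with small scopes, issue by issue. Return the best outcome found in either phase.
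\end{proof}

\subsection{Restricting the Number of Connected Triples}

The union of two matchings consists of paths and cycles, so two voters can afford to leave binary dependencies unresolved. The next theorem reduces every restriction with bounded $\pi_3$ to this situation, and completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:two}
For fixed $k$ and two voters with $\pi_3(G_1),\pi_3(G_2)\le k$, \cms\ can be solved in time $d^{6k}|P|^{2k+O(1)}$.
\end{theorem}

\begin{proof}
First choose at most $k$ entries of each voter, all agreeing on their common issues, and let $U$ be the union of their scopes. Let $\Gamma_i$ be the graph on $I\setminus U$ whose edges are the two-element sets of the form $e\setminus U$ with $e\in H(G_i)$. Greedily select a maximal family of vertex-disjoint three-vertex paths in $\Gamma_i$, not necessarily induced, and let $Y_i$ be their set of vertices.

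These paths form a $3$-packing of $H(G_i)$. Indeed, if $e\setminus U$ is an edge of one of them, then $e\cap Y_i=e\setminus U$, because $Y_i$ is disjoint from $U$. Hence $|Y_i|\le3k$. By maximality, $\Gamma_i-Y_i$ has maximum degree at most one.

A guess now consists of the chosen entries and an assignment to $Y=Y_1\cup Y_2$. Retain the entries with at most two issues outside $U$, and define $\hat u$ as before. Once the guess is substituted, each retained entry involves at most one free issue, or the two ends of an edge of $(\Gamma_1\cup\Gamma_2)-Y$. This graph has maximum degree at most two. So $\hat u$ can be maximized by dynamic programming along its paths and cycles, trying all values of one issue separately in each cycle. Return the best outcome over all guesses.

For correctness, let $r$ be any outcome. For each voter, apply Observation~\ref{obs:cover} with $t=3$ to the scopes of her entries that $r$ matches, and choose a matched entry for each of the at most $k$ resulting scopes. Together with $r|_Y$, these entries form a guess that satisfies~\eqref{eq:exact}. We conclude as in Theorem~\ref{thm:alg}.
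\end{proof}

\subsection{Other Rules and Local Optima}

Property~\eqref{eq:exact} holds for every outcome, whether or not it is optimal. This gives a counterpart to Theorem~\ref{thm:robust}(i).

\begin{theorem}\label{thm:pareto}
Fix $n\ge2$ and a local restriction $\GG$ on which $\pi_{t(n)}$ is bounded. Given a profile of $n$ voters with graphs in $\GG$, we can compute in polynomial time a set $R$ of outcomes such that, for every outcome $r$, some $r'\in R$ has $u_i(r')\ge u_i(r)$ for all $i$.
\end{theorem}

\begin{proof}
Use the guesses of Theorem~\ref{thm:alg} if $n\ge3$, and those of Theorem~\ref{thm:two} if $n=2$. Let $\hat u_i$ count the matched retained entries of voter $i$. For each guess, the vector $(\hat u_1,\dots,\hat u_n)$ is a constant plus contributions from the vertices and edges of a graph of maximum degree at most two. All partial sums lie in $\{0,\dots,m\}^n$, a set of polynomial size. So the dynamic program can store all attainable partial sums, and return one outcome for each attainable vector. Put these outcomes into $R$. Given $r$, a guess satisfying~\eqref{eq:exact} yields $r'\in R$ with $u_i(r')\ge\hat u_i(r')=\hat u_i(r)=u_i(r)$ for all $i$.
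\end{proof}

Under these hypotheses we can therefore maximize any efficiently computable objective that is nondecreasing in each $u_i$. Examples are the objectives of the egalitarian rule of~\cite{BL} and of conditional Proportional Approval Voting~\cite{BMPP}.

The parameter $\pi_2$ also has a meaning that does not depend on complexity assumptions. Order each domain. An outcome $r$ is a \emph{peak} if, for every issue $v$, the alternative $r_v$ is the first one that maximizes $u$ when all other issues are kept as in $r$. The lexicographically first optimal outcome is a peak.

Our bound on peaks holds for a more concise format as well. In a \emph{ballot with defaults}, a voter adds for each issue an approval set that applies whenever the premise is not listed. Matching a listed premise can now hurt her, so the inequality $\hat u\le u$ used above is no longer available.

\begin{theorem}\label{thm:peaks}
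Let $k\ge1$. A profile with $\pi_2(H(P))\le k$, with or without defaults, has at most $|P|^{O(k)}$ peaks, and given $k$ they can be listed in time $|P|^{O(k)}$. Conversely, for every digraph $G$ there is a ballot on binary issues, with graph $G$, without defaults and with $2\pi_2(G)$ entries, that has at least $2^{\pi_2(G)}$ peaks.
\end{theorem}

\begin{proof}
We first write $u$ as a sum of weighted entries. Let $A_0$ be the default set of a voter for an issue $v$, taken to be empty if she has none. For each $a\in A_0$, create an entry $v\mapsto a$ with scope $\{v\}$ and weight $1$. For each listed premise with approval set $A$, extend the premise by $a$ with weight $1$ if $a\in A\setminus A_0$, and with weight $-1$ if $a\in A_0\setminus A$. Then $u(r)$ is the total weight of the entries that $r$ matches. The new singleton scopes do not affect $\pi_2$.

A \emph{near-entry} is an assignment obtained from an entry by changing at most one value. There are $|P|^{O(1)}$ near-entries. Let $r$ be a peak, and let $F$ be the family of scopes of the near-entries that $r$ extends. Take $T$ from Observation~\ref{obs:cover} with $t=2$, and let $U=\bigcup T$. Then $r|_U$ is the union of at most $k$ near-entries. We claim that it determines $r$.

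Fix $v\notin U$, and let $r^a$ be $r$ with the value of $v$ replaced by $a$. Every entry matched by $r^a$ differs from $r$ in at most one issue, so its scope lies in $F$. If this scope contains $v$, then $v$ is its only issue outside $U$. Let $g_v(a)$ be the total weight of the entries that have $v$ as their only issue outside $U$ and that agree with $r|_U$ and with $v\mapsto a$. We have shown that $u(r^a)-g_v(a)$ is the weight of the matched entries that avoid $v$, which does not depend on $a$. So $r_v$ is the first maximizer of $g_v$, and $g_v$ can be computed from $r|_U$. This proves the claim. To list the peaks, compute this candidate for every consistent set of at most $k$ near-entries, and test it.

For the converse, put an equality constraint on each block of a largest $2$-packing and apply Observation~\ref{obs:host}, ordering $0$ before $1$. Consider any outcome that is constant on each block and $0$ elsewhere. It is optimal, changing an issue in a block lowers $u$, and every other issue has its first alternative. So it is a peak.
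\end{proof}

In the converse, Observation~\ref{obs:ramsey} lets us take $m\le5\pi_2(G)$, and further voters can be given empty lists. Hence, for each fixed $n$, a hereditary restriction guarantees polynomially many peaks if and only if it bounds $\pi_2$. It also follows that Theorem~\ref{thm:main}(a) and~(c) remain true for ballots with defaults.

\subsection{Relation to Known Parameters}

We first compare $\pi_2$ with the vertex cover number $\vc$ of the underlying undirected graph.

\begin{observation}\label{obs:vc}
Every digraph $G$ of maximum in-degree $\Delta$ satisfies $\pi_2(G)\le\vc(G)\le(\Delta+1)\pi_2(G)$.
\end{observation}

\begin{proof}
Let $C$ be a vertex cover, and take a family of scopes $N^-[v]$ with two private elements each. If $v\in C$, charge the scope to $v$. Otherwise all in-neighbors of $v$ lie in $C$, and we charge the scope to a private element other than $v$. Each scope contains the vertex it is charged to, so a private element is charged only once, and the vertices $v$ are distinct. This gives the first inequality.

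For the second, apply Observation~\ref{obs:cover} with $t=2$ to $H(G)$. Both ends of an arc lie in one scope, so $\bigcup T$ is a vertex cover.
\end{proof}

So the assumption $\Delta=1$ can be dropped from the vertex cover theorem of~\cite{ALMP}. Moreover, for hereditary classes of bounded in-degree and fixed $n\ge3$, unbounded vertex cover number implies NP-hardness.

Next, \cms\ is a Max-CSP with hypergraph $H(P)$. Carbonnel et al.~\cite{CRZ} solve Max-CSP in polynomial time when a point decomposition of bounded width is given, which unifies the cases of $\beta$-acyclicity and bounded MIM-width. We use the following immediate consequence of their Definition~3. If $H$ has point-width at most $w$, then there are an index set $J$ and subsets $e^j\subseteq e$, for $e\in H$ and $j\in J$, such that for every $H'\subseteq H$:
\begin{itemize}
\item the nonempty sets $B_j(H')=\bigcup_{e\in H'}e^j$ are the nonempty bags of a tree decomposition of $H'$;
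\item each $B_j(H')$ is covered by at most $w$ members of $H'$.
\end{itemize}

\begin{observation}\label{obs:pw}
For every $s\ge1$ there is an acyclic digraph $G$ with $\pi_2(G)\le13$ such that $H(G)$ has point-width at least $s/4$.
\end{observation}

\begin{proof}
For $c\in\mathbb Z_4$ and $\alpha\in[s]^{\mathbb Z_4}$, let $v_c(\alpha)$ be the issue $(c,\alpha_{c-1},\alpha_c,\alpha_{c+1})$. It has \emph{color} $c$, \emph{level} $(\alpha_{c-1},\alpha_{c+1})$, and no in-neighbors. Order the levels lexicographically, and let $L(v)$ consist of $v$ and all issues of its color with a lower level. Enumerate the pairs $(c,\alpha)$, and for the $j$-th pair add an issue $z_j$ with scope
\[
e(c,\alpha)=L(v_c(\alpha))\cup L(v_{c+1}(\alpha))\cup\{z_1,\dots,z_j\}.
\]
The resulting digraph $G$ is acyclic.

Take a family of scopes with two private elements each. At most one member has a private element $z_j$. Fix $c$, and consider the other members of the form $e(c,\alpha)$. One with a private element of some color has the highest level in that color among them. If it has two private elements of that color, it is the only one with that level. This accounts for at most one member for each of the colors $c$ and $c+1$. Any remaining member has the highest level in both colors, and these two levels determine $\alpha$. Hence $\pi_2(G)\le1+4\cdot3$.

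Now let $w$ be the point-width of $H(G)$. For $H'\subseteq H(G)$, let $K(H')$ be the graph that joins two issues when they lie in a common set $B_j(H')$. This graph is chordal, each of its cliques lies in a bag, and it only gains edges when $H'$ grows.

Put $H_\alpha=\{e(c,\alpha):c\in\mathbb Z_4\}$. The four issues $v_c(\alpha)$ form a cycle in $K(H_\alpha)$, which must have a chord $v_c(\alpha)v_{c+2}(\alpha)$ with $c\in\{0,1\}$. By averaging, we can fix $c$ and the values of $\alpha_{c-1}$ and $\alpha_{c+1}$ so that this chord is present for at least half of the $s^2$ remaining choices of $\alpha$. Let $H'$ be the union of the $H_\alpha$ over these $s^2$ choices, and let $W$ consist of the corresponding $2s$ issues $v_c(\alpha)$ and $v_{c+2}(\alpha)$. The chords are distinct, so $K(H')$ has at least $s^2/2$ edges inside $W$.

Each member of $H'$ contains exactly one issue of $W$. So every bag, and hence every clique of $K(H')$, has at most $w$ issues in $W$. A chordal graph with $2s$ vertices and clique number at most $w$ has at most $2sw$ edges. Thus $w\ge s/4$.
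\end{proof}

\section{Conclusions and Future Work}

We have classified the hereditary local restrictions for \cms\ with two or more voters and explicitly listed ballots. Unless $\mathrm P=\mathrm{NP}$, a hereditary restriction that is tractable for three voters is tractable for every fixed number of voters, and this happens exactly when it bounds the number of private pairs. The condition can be checked on each ballot separately, and it admits dense graphs, such as personal agendas, that are far from having a small vertex cover.

We see three directions for further work. First, we have not determined whether the boundary for two voters stays the same for ballots with defaults. Second, our reductions leave some lists empty. If every premise must be listed, a large scope forces an exponentially long ballot, and the classification for unbounded in-degree may change. Third, we do not know whether bounded $\pi_2(H(P))$ allows the optimal outcomes to be counted in polynomial time, which would permit exactly uniform tie-breaking.

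\end{document}
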